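# A BUNDLE METHOD OF NEARLY OPTIMAL ORACLE COMPLEXITY FOR MONOTONE VARIATIONAL INEQUALITIES WHOSE CONVEX TERM HAS FEW NONSMOOTH DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many subgradients of a convex function $\varphi$ are needed to solve a variational inequality governed by $F+\partial\varphi$, where $F$ is monotone and multivalued, on a closed convex set of radius $R$ in a Hilbert space. The function is given by an oracle whose subgradients have norm at most $M$. At each feasible point, its curvature is assumed to be at most $L$ orthogonally to some subspace of dimension $d$. This subspace is unknown and may change from point to point. We construct a bundle method in which a determinant barrier is placed on the epigraph of the cutting plane model. When $F$ plus the normal cone is maximal monotone and is kept in the subproblems, the method reaches a gap $\varepsilon$ after $O(n+\sqrt{nLR^2/\varepsilon})$ calls, where $n$ is of order $(d+1)\log(2+MR/\varepsilon)$. When $F$ is itself given by an oracle and is Lipschitz continuous up to a bounded term, only the classical cost of $F$ is added. In infinite dimension, no method, even randomized, improves the first estimate by more than the logarithmic factor, as long as it is below the classical bound $M^2R^2/\varepsilon^2$. In particular, up to logarithms, $p$ unknown smooth pieces cost an additive term $p$ and a factor $\sqrt p$ in the accelerated rate. Only oracle calls are counted, and the subproblems are assumed to be solved exactly.

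**Key words.** variational inequality, multivalued operator, bundle method, barrier function, piecewise smooth function, oracle complexity

**AMS subject classifications.** 65K05, 90C25, 90C60

**1. Introduction.** Let $C$ be a closed convex subset of a real Hilbert space $H$, let $F$ be a monotone multivalued operator with $C\subseteq\operatorname{dom}F$, and let $\varphi:H\to\mathbb R$ be convex and continuous. The subject of this paper is the problem

$$(P)\quad\begin{cases}\text{find }x^*\in C\text{ and }r^*\in F(x^*)\text{ such that}\\ \langle r^*,x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0\quad\text{for all }x\in C.\end{cases}$$

Three assumptions are in force throughout. Problem (P) has a solution. The set $C$ lies in the ball of radius $R>0$ around a given point $x^0\in C$. The function $\varphi$ is accessible only through an oracle which, at $x\in C$, returns $\varphi(x)$ and some $s(x)\in\partial\varphi(x)$ with $\|s(x)\|\le M$, where $M>0$. Accuracy is measured by the usual gap function

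$$l(x)=\sup_{v\in C,\ r\in F(v)}\{\langle r,x-v\rangle+\varphi(x)-\varphi(v)\},\qquad x\in C.\tag{1.1}$$

When $F=0$, it equals $\varphi(x)-\min_C\varphi$.

Salmon, Strodiot and Nguyen [21] solved problems of this form by joining the auxiliary problem principle of Cohen [2] to the bundle technique of [3]. Their subproblems contain a piecewise linear minorant of $\varphi$, a barrier function and a strongly convex auxiliary function. They prove convergence for several classes of operators, using diminishing steps and a summable sequence of tolerances on the model error. They give no rate, and they end by asking for a tolerance determined during the computation. Behind this request lies a basic question: how many cuts of $\varphi$ does problem (P) require?

The answer is known in two extreme cases. If $\nabla\varphi$ is $L$-Lipschitz continuous, then $\varphi$ contributes $O(\sqrt{LR^2/\varepsilon})$ calls to the cost of reaching a gap $\varepsilon$ [1, 10]. If $\varphi$ is arbitrary, the order $M^2R^2/\varepsilon^2$ cannot be improved [17], and no bundle is needed to attain it.

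Many functions to which bundle methods are applied lie between these extremes, because they are nonsmooth in only a few directions at each point. This is the starting point of $\mathcal{VU}$-theory [11]. Fast convergence near a nondegenerate minimizer has been obtained from such structure in [15] and [4]. When the variables are split in advance into a small group and a smooth group, a cutting plane method can be nested with a fast gradient method, and the two costs are then multiplied [7].

The closest results concern $F=0$ and functions made of $p$ unknown smooth pieces. Under quadratic growth with modulus $\gamma$, Zhang and Sra [24] proved the global linear convergence of a level bundle method. Lin and Zhang accelerated it [13] and also treated proximal bundle methods [14]. In this approach, progress is registered when two iterates fall into the same piece. To our knowledge, the resulting worst-case estimates grow at least linearly with $p$, the accelerated one being of order $p\sqrt{L/\gamma}\log(1/\varepsilon)$. However, an exact penalty for $d$ constraints may have $2^d$ pieces, and a largest eigenvalue is in general not made of finitely many pieces. We therefore count directions instead of pieces.

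DEFINITION 1.1. *The function $\varphi$ is $(d,L)$-smooth on $C$ if, for each $x\in C$, there is a subspace $V_x$ of dimension at most $d$ such that*

$$\varphi(x+u)+\varphi(x-u)-2\varphi(x)\le L\|u\|^2\quad\text{for all }u\in V_x^\perp.\tag{1.2}$$

The subspaces $V_x$ are not known to the algorithm, and no regularity of $x\mapsto V_x$ is required. A function with $p$ smooth pieces on $H$ satisfies the definition with $d=p-1$. A convex function which is a Lipschitz function of $d$ smooth quantities also satisfies it (Proposition 3.4).

We consider two ways of accessing $F$. Here $N_C$ denotes the normal cone to $C$.

*Case (I), implicit.* The operator $F+N_C$ is maximal monotone, and $F$ is kept in the subproblems. No continuity or boundedness of $F$ is assumed, and we set $L_F=M_F=0$.

*Case (E), explicit.* A second oracle returns $r(x)\in F(x)$ at $x\in C$, and, as in [9],

$$\|r(x)-r(y)\|\le L_F\|x-y\|+M_F\quad\text{for all }x,y\in C.\tag{1.3}$$

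Our main result (Theorem 3.3) is that, in both cases, if $\varphi$ is $(d,L)$-smooth on $C$, a point with $l(x)\le\varepsilon$ is obtained after

$$O\left(n+\sqrt{\frac{nLR^2}{\varepsilon}}+\frac{L_FR^2}{\varepsilon}+\frac{M_F^2R^2}{\varepsilon^2}\right),\qquad n=1+(d+1)\log\Big(1+\frac{30MR}{\varepsilon}\Big),\tag{1.4}$$

oracle calls. Conversely, let $H$ be infinite dimensional and $\varepsilon\le MR/3$. Then every method, even randomized, needs a number of calls of order at least

$$\min\Big\{d+1+\sqrt{(d+1)LR^2/\varepsilon},\ M^2R^2/\varepsilon^2\Big\},$$

already when $F=0$ and $\varphi$ is a maximum of at most $d+1$ smooth convex functions (Theorem 4.1). Thus, up to logarithms, the right factor in the accelerated rate is $\sqrt{d+1}$. It is at most the square root of the number of pieces, and it can be finite when that number is infinite.

These results concern oracle calls only. Our subproblems are more expensive than the quadratic programs of [13, 14, 24], and our estimates contain additional logarithms.

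The method uses the three ingredients of [21], but the barrier is attached to the epigraph of the model instead of to $C$. It measures the size of the ellipsoids that fit in this epigraph, and it charges only for their short axes. Each null step raises the minimum of the auxiliary function by an absolute constant. On the other hand, (1.2) provides an ellipsoid with only $d+1$ short axes, however many cuts have been generated.

Several ideas are borrowed. Lemma 2.2 is a regularized, dimension-free form of the volume argument in the method of inscribed ellipsoids [22]. Barriers and cutting planes on epigraphs were combined, for another purpose, in [6]. The explicit serious step is Nesterov's dual extrapolation [18]. The outer loop uses contracted functions as in [5], and the balance between the two loops resembles that of [12] for finite sums.

In §2 we study the barrier, state the algorithm and check that its steps are well defined. In §3 we prove (1.4), give examples, and treat unknown constants and strongly monotone operators. The lower bound is proved in §4. All constants hidden in $O(\cdot)$ are absolute.

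**2. Barrier function and auxiliary problems.** Let $E$ be a real Hilbert space. We denote by $\mathcal S$ the set of positive definite self-adjoint operators $\Sigma$ on $E$ such that $\Sigma-I$ has finite rank, and we put

$$\omega(\Sigma)=\tfrac12\big[\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big].$$

This is the sum of the nonnegative numbers $\frac12(\nu-1-\log\nu)$ over the eigenvalues $\nu$ of $\Sigma$. Consider a polyhedron

$$Q=\{w\in E\mid b_i(w)\ge0\text{ for all }i\},\qquad b_i(w)=\beta_i-\langle a_i,w\rangle,\quad a_i\ne0,$$

defined by finitely many inequalities, possibly none. We say that $\Sigma\in\mathcal S$ *fits in $Q$ at $w$* if

$$\langle\Sigma a_i,a_i\rangle^{1/2}\le b_i(w)\quad\text{for all }i.$$

This means that $Q$ contains the ellipsoid $\{w+\Sigma^{1/2}y\mid\|y\|\le1\}$. We define

$$\psi_Q(w)=\inf\{\omega(\Sigma)\mid\Sigma\text{ fits in }Q\text{ at }w\}.\tag{2.1}$$

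In particular, $\psi_E=0$.

LEMMA 2.1. *Suppose that $\operatorname{int}Q\neq\emptyset$. Then $\psi_Q$ is nonnegative, convex and lower semicontinuous. Its domain is $\operatorname{int}Q$, and it is continuous there.*

*Proof.* In terms of $X=\Sigma^{1/2}\in\mathcal S$, the objective in (2.1) is $\frac12\operatorname{tr}(X^2-I)-\log\det X$ and the constraints are $\|Xa_i\|\le b_i(w)$. Both are convex in $(X,w)$, so $\psi_Q$ is convex.

If some $b_i(w)\le0$, no operator fits at $w$. If all $b_i(w)$ are positive, take for $X$ a small multiple of the identity on the span of the $a_i$, and the identity on its orthogonal complement. This choice is feasible in a neighborhood of $w$. Hence $\psi_Q$ is bounded above near $w$, and is continuous at $w$.

Finally, an operator that fits at $w$ has an eigenvalue at most $b_i(w)^2/\|a_i\|^2$. So $\psi_Q$ tends to $+\infty$ at every boundary point of $Q$, which gives lower semicontinuity. □

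The next lemma describes the effect of a cut.

LEMMA 2.2. *Let $Z\subseteq E$ be convex, let $h:E\to\mathbb R$ be such that $h-\frac12\|\cdot\|^2$ is convex, and suppose that $h+\psi_Q\ge m$ on $Z$. Let $Q^+$ be obtained from $Q$ by adding an inequality $b(w)=\beta-\langle a,w\rangle\ge0$ with $a\neq0$. If $w_1,w_2\in Z$ and $b(w_1)\le0$, then*

$$(h+\psi_Q)(w_1)+(h+\psi_{Q^+})(w_2)\ge2m+\log(9/8).\tag{2.2}$$

*Proof.* We may assume that the left-hand side is finite. Let $\Sigma_1$ fit in $Q$ at $w_1$, and let $\Sigma_2$ fit in $Q^+$ at $w_2$. Put $\bar w=(w_1+w_2)/2$ and $e=(w_1-w_2)/2$. We work in a finite dimensional subspace containing $e$, $a$, the $a_i$ and the ranges of $\Sigma_1-I$ and $\Sigma_2-I$. Operators on this subspace are extended by the identity. Set

$$T=\Sigma_2^{1/2},\qquad S=(T^{-1}\Sigma_1T^{-1})^{1/2}.$$

Then $\Sigma_1=TS^2T$, $\|STa_i\|\le b_i(w_1)$ and $\|Ta_i\|\le b_i(w_2)$. Moreover,

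$$\|Ta\|\le b(w_2)\le b(w_2)-b(w_1)=2\langle a,e\rangle\le2\|Ta\|\,\|T^{-1}e\|,$$

so that $\|T^{-1}e\|\ge1/2$.

Consider the operators

$$\Sigma'=T\Big(\frac{I+S}2\Big)^2T,\qquad\Sigma''=TST+\langle e,\cdot\rangle e.$$

Both fit in $Q$ at $\bar w$, because

$$\langle\Sigma'a_i,a_i\rangle^{1/2}=\tfrac12\|Ta_i+STa_i\|\le b_i(\bar w),$$

$$\langle\Sigma''a_i,a_i\rangle\le b_i(w_1)b_i(w_2)+\tfrac14\big(b_i(w_1)-b_i(w_2)\big)^2=b_i(\bar w)^2.$$

Since $S\preceq((I+S)/2)^2\preceq(I+S^2)/2$, both have trace at most $\frac12(\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2)+\|e\|^2$. We also have $2h(\bar w)\le h(w_1)+h(w_2)-\|e\|^2$ and $(\det\Sigma_1\det\Sigma_2)^{1/2}=\det(TST)$. Hence, for $\Sigma\in\{\Sigma',\Sigma''\}$,

$$2m\le2h(\bar w)+2\omega(\Sigma)\le h(w_1)+\omega(\Sigma_1)+h(w_2)+\omega(\Sigma_2)-\log\frac{\det\Sigma}{\det(TST)}.\tag{2.3}$$

Let $\nu_j$ be the eigenvalues of $S$, and let $\nu$ be the largest. If $\nu\ge2$, then

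$$\frac{\det\Sigma'}{\det(TST)}=\prod_j\frac{(1+\nu_j)^2}{4\nu_j}\ge\frac{(1+\nu)^2}{4\nu}\ge\frac98.$$

If $\nu\le2$, then

$$\frac{\det\Sigma''}{\det(TST)}=1+\langle S^{-1}T^{-1}e,T^{-1}e\rangle\ge1+\frac1{4\nu}\ge\frac98.$$

We insert the appropriate estimate in (2.3) and take the infimum over $\Sigma_1$ and $\Sigma_2$. □

The algorithm has three parameters: a number $\delta>0$ and integers $N\ge K\ge1$. From now on,

$$E=H\times\mathbb R,\qquad\|(z,t)\|_E^2=\frac{\|z\|^2}{\sigma^2}+\frac{t^2}{\tau^2},\qquad\sigma=\frac R{\sqrt N},\quad\tau=MR,$$

and $Z=C\times\mathbb R$. Barriers are computed with the inner product of $E$. We put $A_0=0$ and, for $k=1,\dots,K$,

$$A_k=\frac{Nk^2}{\delta K^2},\qquad\lambda_k=A_k-A_{k-1},\qquad\alpha_k=\frac{\lambda_k}{A_k},\qquad\xi_k=\delta(1+K\alpha_k).$$

Since $\lambda_k\alpha_k\le4N/(\delta K^2)$, we have

$$\delta A_K=N\qquad\text{and}\qquad\sum_{k=1}^K\lambda_k\xi_k\le5N.\tag{2.4}$$

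Cycle $k$ starts from two points $x^{k-1},z^{k-1}\in C$ and works with the convex function

$$\varphi^k(z)=\alpha_k^{-1}\big[\varphi\big((1-\alpha_k)x^{k-1}+\alpha_kz\big)-(1-\alpha_k)\varphi(x^{k-1})\big].\tag{2.5}$$

By convexity, $\varphi^k\le\varphi$. Once $\varphi(x^{k-1})$ is known, a single call gives, for $z\in C$, the value $\varphi^k(z)$ and a subgradient of $\varphi^k$ at $z$ of norm at most $M$.

**Bundle algorithm**

Set $z^0=x^0$. For $k=1,\dots,K$, perform the following cycle.

*Step 0.* Set $Q=E$, $\lambda=\lambda_k$ and $h(w)=\frac12\|w-(z^{k-1},\varphi(x^0)+\xi_k)\|_E^2$.

*Step 1.* Let $G=h+\psi_Q$. Compute $m=\min_ZG$ and the minimizer $(z_c,t_c)$. If $\lambda=0$, end the cycle with

$$z^k=z_c,\qquad x^k=(1-\alpha_k)x^{k-1}+\frac{\alpha_k}{\lambda_k}\sum_j\mu_jz_j,$$

where the sum runs over the triples $(\mu_j,z_j,r_j)$ recorded during the cycle.

*Step 2.* For $\mu\ge0$, let $w(\mu)=(z(\mu),t(\mu))$ solve

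$$(P_\mu)\qquad\min_{(z,t)\in Z}\{G(z,t)+\mu(\langle r,z\rangle+t)\}.$$

Here $r=r(z_c)$ in Case (E), while in Case (I) the vector $r$ is required to belong to $F(z(\mu))$. Let $D(\mu)=G(w(\mu))-m$ and $\bar\mu=\min\{\lambda,1/\delta\}$.

- If $D(\bar\mu)\le1/12$, take $\mu=\bar\mu$. The step is called *long*.
- Otherwise take $\mu\in(0,\bar\mu)$ with $1/15\le D(\mu)\le1/12$. The step is called *short*.

Put $(z',t')=w(\mu)$.

*Step 3.* Obtain $\varphi^k(z')$ and $g\in\partial\varphi^k(z')$ from the oracle.

- If $\varphi^k(z')>t'$, make a *null step*. Form the cut $\theta(z)=\varphi^k(z')+\langle g,z-z'\rangle$ and add the inequality $t\ge\theta(z)$ to $Q$.
- Otherwise make a *serious step*. Let $r'=r(z')$ in Case (E) and $r'=r$ in Case (I). Record $(\mu,z',r')$, add $\mu(\langle r',z-z'\rangle+t-t')$ to $h(z,t)$, and replace $\lambda$ by $\lambda-\mu$.

Return to Step 1.

The recorded step sizes of cycle $k$ add up to $\lambda_k$, so $x^k\in C$.

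PROPOSITION 2.3. *Steps 1 and 2 are well defined in both cases.*

*Proof.* The set $Q$ is either $E$ or the epigraph of a maximum of finitely many affine functions. So $\operatorname{int}Q$ meets $Z$. By Lemma 2.1, $G$ is lower semicontinuous and strongly convex of modulus 1 on $E$. This settles Step 1 and the solvability of $(P_\mu)$ in Case (E).

In Case (I), for $\mu>0$, the requirement on $w(\mu)$ is $0\in\partial G(w)+\mu B(w)$, where

$$B(z,t)=\{(\sigma^2v,\tau^2)\mid v\in F(z)+N_C(z)\}$$

is maximal monotone on $E$ with domain $Z$. The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other [20]. Thus $\partial G+\mu B$ is maximal and strongly monotone, and it has a unique zero. For $\mu=0$, we take $w(0)=(z_c,t_c)$ and any $r\in F(z_c)$.

In either case, let $w_i=(z_i,t_i)$ and $r_i$ correspond to $\mu_i\ge0$ for $i=1,2$. Strong convexity and $\langle r_1-r_2,z_1-z_2\rangle\ge0$ give

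$$\begin{aligned}\|w_1-w_2\|_E^2&\le\mu_2\big(\langle r_2,z_1-z_2\rangle+t_1-t_2\big)-\mu_1\big(\langle r_1,z_1-z_2\rangle+t_1-t_2\big)\\&\le(\mu_2-\mu_1)\big(\langle r_1,z_1-z_2\rangle+t_1-t_2\big).\end{aligned}$$

So $w(\cdot)$ is continuous at $\mu_1$. Its values lie in $\operatorname{int}Q$, where $G$ is continuous. Hence $D$ is continuous with $D(0)=0$, and a suitable $\mu$ can be found by bisection. □

*Remark.* Suppose that the cycle has produced at least one cut, and let $\Theta$ be the maximum of its cuts. The test for a serious step reads $\varphi^k(z')-\Theta(z')\le t'-\Theta(z')$. It has the form used in [21], but the tolerance $t'-\Theta(z')$ is now produced by the subproblem.

*Remark.* In (2.1), one may replace $\Sigma$ by its compression to the span of the $a_i$, extended by the identity. This preserves the constraints and, by Fischer's determinant inequality, does not increase $\omega$. In Case (E), problem $(P_\mu)$ is therefore a log-determinant program with second order cone constraints and the constraint $z\in C$. The order of its matrix variable is at most the number of cuts in the current cycle.

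**3. Complexity of the algorithm.** The analysis has three parts. We bound the value $m$ from below, we bound the barrier from above at suitable comparison points, and we add the resulting inequalities over the cycles.

Fix $\varepsilon>0$, a solution $x^*$ of (P) and the associated $r^*$. Take $\delta=\varepsilon/15$, so that $n=1+(d+1)\log(1+2MR/\delta)$. The parameters will satisfy

$$N\ge\max\Big\{nK,\ \frac{2LR^2}{K\delta},\ \frac{2L_FR^2}{\delta},\ \frac{M_F^2R^2}{\delta^2}\Big\}.\tag{3.1}$$

LEMMA 3.1. *Assume (3.1), and consider any passage through Step 1 in cycle $k$. Let $(\mu_j,z_j,r_j)$ be the triples recorded so far in this cycle, and let $J_k$ be the number of its steps so far that are null or short. Then, for all $(u,t)\in Z$,*

$$\begin{aligned}&\sum_j\mu_j\big[\langle r_j,z_j-u\rangle+\varphi^k(z_j)-t-\delta\big]+\frac{J_k}{30}\\&\qquad\le\frac{\|u-z^{k-1}\|^2-\|u-z_c\|^2}{2\sigma^2}+\frac{(t-\varphi(x^0)-\xi_k)^2}{2\tau^2}+\psi_Q(u,t).\end{aligned}\tag{3.2}$$

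*Proof.* Consider one step. Write $D=D(\mu)$, and let $G^+$ and $m^+$ be the new function and its minimum on $Z$.

In a null step, $(z',t')$ violates the new inequality and $G(z',t')\le m+1/12$. Lemma 2.2 gives

$$m^+\ge m+\log(9/8)-1/12\ge m+1/30.$$

In a serious step, the function $G(z,t)+\mu(\langle r,z-z'\rangle+t-t')$ attains its minimum $m+D$ on $Z$ at $(z',t')$. By strong convexity, for all $(z,t)\in Z$,

$$G^+(z,t)\ge m+D+\frac{\|z-z'\|^2}{2\sigma^2}+\mu\langle r'-r,z-z'\rangle\ge m+D-\tfrac12\mu^2\sigma^2\|r'-r\|^2.$$

The last term vanishes in Case (I). In Case (E), strong convexity of $G$ gives $\|z'-z_c\|^2\le2\sigma^2D$. From $\mu\le1/\delta$ and (3.1) we get $\mu\sigma^2L_F\le1/2$ and $\sigma M_F\le\delta$. Hence, by (1.3),

$$\tfrac12\mu^2\sigma^2\|r'-r\|^2\le2\mu^2\sigma^4L_F^2D+\mu^2\sigma^2M_F^2\le D/2+\mu\delta.$$

In both cases $m^+\ge m+D/2-\mu\delta$. Here $D\ge0$, and $D/2\ge1/30$ if the step is short.

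Since $m=0$ at the start of the cycle, we obtain $m\ge J_k/30-\delta\sum_j\mu_j$. Now $G(u,t)\ge m+\|u-z_c\|^2/(2\sigma^2)$, while

$$G(u,t)=\frac{\|u-z^{k-1}\|^2}{2\sigma^2}+\frac{(t-\varphi(x^0)-\xi_k)^2}{2\tau^2}+\sum_j\mu_j\big(\langle r_j,u-z_j\rangle+t-t_j\big)+\psi_Q(u,t),$$

where $t_j$ is the value of $t'$ at the serious step $j$. As $t_j\ge\varphi^k(z_j)$, inequality (3.2) follows. □

Smoothness is used only in the next lemma. Its bound does not depend on the number of cuts.

LEMMA 3.2. *Assume (3.1) and that $\varphi$ is $(d,L)$-smooth on $C$. Let $Q$ be a polyhedron occurring in cycle $k$. Let $v\in C$ and $\zeta\in\mathbb R$ satisfy $\zeta\ge\theta(v)$ for all cuts $\theta$ defining $Q$, and put*

$$u=\tfrac12(x^*+v),\qquad t=\tfrac12(\varphi(x^*)+\zeta)+\xi_k.\tag{3.3}$$

*Then $\psi_Q(u,t)\le n-1$.*

*Proof.* Let $V$ be the subspace given by Definition 1.1 at the point $(1-\alpha_k)x^{k-1}+\alpha_kx^*\in C$, and fix $g^*\in\partial\varphi^k(x^*)$. For $y\in V^\perp$, (1.2) and (2.5) give

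$$\varphi^k(x^*+y)\le2\varphi^k(x^*)-\varphi^k(x^*-y)+\alpha_kL\|y\|^2\le\varphi^k(x^*)+\langle g^*,y\rangle+\alpha_kL\|y\|^2.$$

Let $\theta$ be a cut defining $Q$, let $g$ be its slope, and put $e=\varphi^k(x^*)-\theta(x^*)\ge0$. Since $\theta\le\varphi^k$,

$$\langle g-g^*,y\rangle\le e+\alpha_kL\|y\|^2\quad\text{for all }y\in V^\perp.$$

Let $\Pi$ be the orthogonal projection onto $V^\perp$. Taking the supremum over $\|y\|\le2\sigma$ and using (3.1), we get

$$\sigma\|\Pi(g-g^*)\|\le e/2+2\alpha_kL\sigma^2\le e/2+K\alpha_k\delta.\tag{3.4}$$

In $E$, the inequality associated with $\theta$ has normal $a=(\sigma^2g,-\tau^2)$, and

$$\|a\|_E=(\sigma^2\|g\|^2+\tau^2)^{1/2}\le2MR.$$

The subspace

$$W=(V\times\{0\})+\mathbb R\,(\sigma^2g^*,-\tau^2)$$

has dimension at most $d+1$ and does not depend on $\theta$. The distance in $E$ from $a$ to $W$ is at most $\sigma\|\Pi(g-g^*)\|$.

Put $\rho=\delta/(\delta+2MR)$, and let $\Sigma$ equal $\rho^2I$ on $W$ and $I$ on $W^\perp$. By (3.4),

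$$\langle\Sigma a,a\rangle_E^{1/2}\le\rho\|a\|_E+\sigma\|\Pi(g-g^*)\|\le e/2+\xi_k.$$

On the other hand, since $\varphi^k\le\varphi$,

$$t-\theta(u)=\tfrac12\big(\varphi(x^*)-\theta(x^*)\big)+\tfrac12\big(\zeta-\theta(v)\big)+\xi_k\ge e/2+\xi_k.$$

So $\Sigma$ fits in $Q$ at $(u,t)$. Finally, $\omega(\Sigma)\le(d+1)\log(1/\rho)=n-1$. □

A completed run provides its own error bound, whatever its parameters. Let $\hat\varphi$ be the maximum of the constant $\varphi(x^0)-MR$ and of the cuts of all the cycles. Since $\varphi$ is $M$-Lipschitz continuous on $C$,

$$\varphi(x^0)-MR\le\hat\varphi\le\varphi\le\varphi(x^0)+MR\quad\text{on }C.\tag{3.5}$$

With the sum running over the serious steps of all the cycles, define

$$\Gamma(v,\zeta)=\frac1{A_K}\sum_j\mu_j\langle r_j,z_j-v\rangle+\varphi(x^K)-\zeta,\qquad\hat l=\sup_{v\in C}\Gamma(v,\hat\varphi(v)).$$

Once $\varphi(x^K)$ is known, computing $\hat l$ requires no oracle call. By Step 1, $x^K=A_K^{-1}\sum_j\mu_jz_j$. Since $r_j\in F(z_j)$ and $F$ is monotone,

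$$\Gamma(v,\zeta)\ge\langle r,x^K-v\rangle+\varphi(x^K)-\zeta\quad\text{for all }v\in C,\ r\in F(v).$$

Consequently,

$$l(x^K)\le\hat l\qquad\text{and}\qquad\Gamma(x^*,\varphi(x^*))\ge0.\tag{3.6}$$

THEOREM 3.3. *Suppose that $\varphi$ is $(d,L)$-smooth on $C$ and that $F$ falls under Case (I) or Case (E). If $\delta=\varepsilon/15$ and (3.1) holds, the algorithm ends after at most $227N$ null or serious steps, and*

$$l(x^K)\le\hat l\le\varepsilon.$$

*For $K=1+\lfloor\sqrt{2LR^2/(n\delta)}\rfloor$ and the least integer $N$ satisfying (3.1), the total number of oracle calls is bounded by (1.4).*

*Proof.* We use the comparison points (3.3), with $|\zeta-\varphi(x^0)|\le MR$. For such points, Lemma 3.2 shows that the last two terms of (3.2) add up to at most $n$.

1. *Each cycle is finite.* A long serious step either has $\mu=1/\delta$ or ends the cycle. So cycle $k$ contains at most $\delta\lambda_k+1$ such steps. To bound the other steps, take $v=x^*$ and $\zeta=\varphi(x^*)$. With $g^*\in\partial\varphi^k(x^*)$, we have

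$$\langle r_j,z_j-x^*\rangle+\varphi^k(z_j)\ge\langle r^*+g^*,z_j-x^*\rangle+\varphi^k(x^*).$$

The right-hand side is bounded below because $C$ is bounded. Since $\sum_j\mu_j\le\lambda_k$, inequality (3.2) shows that $J_k$ stays bounded.

2. *Summation over the cycles.* By Jensen's inequality and (2.5), the serious steps of cycle $k$ satisfy

$$\sum_j\mu_j\varphi^k(z_j)\ge A_k\varphi(x^k)-A_{k-1}\varphi(x^{k-1}).$$

Let $v\in C$ and $\hat\varphi(v)\le\zeta\le\varphi(v)$. By (3.5), the pair $(v,\zeta)$ can be used in every cycle. Write (3.2) at the end of each cycle, where $z_c=z^k$, and add over $k$. The point $u$ does not depend on $k$, so the squared distances telescope. Put $J=\sum_kJ_k$. Since $\Gamma$ is affine, (2.4) and (3.1) give

$$\frac{A_K}2\big[\Gamma(x^*,\varphi(x^*))+\Gamma(v,\zeta)\big]+\frac J{30}\le\frac{R^2}{2\sigma^2}+nK+\sum_k\lambda_k\xi_k+\delta A_K\le\frac{15}2N.\tag{3.7}$$

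3. *Conclusion.* For $(v,\zeta)=(x^*,\varphi(x^*))$, inequalities (3.6) and (3.7) give $J\le225N$. There are at most $\delta A_K+K\le2N$ long serious steps, hence at most $227N$ steps in all. For $\zeta=\hat\varphi(v)$, the same inequalities give

$$\Gamma(v,\hat\varphi(v))\le15N/A_K=\varepsilon\quad\text{for all }v\in C,$$

that is, $\hat l\le\varepsilon$.

Each step uses at most three oracle calls, and $K+1$ further calls give $\varphi(x^0),\dots,\varphi(x^K)$. For the stated $K$,

$$\frac{2LR^2}{K\delta}\le nK\le n+\sqrt{\frac{2nLR^2}{\delta}},$$

and (1.4) follows. □

*Remark.* Inequality (1.2) has been used only at the $K$ points $(1-\alpha_k)x^{k-1}+\alpha_kx^*$, and only for $\|u\|\le2R/\sqrt N$. For $K=1$, it is therefore enough that (1.2) hold at a single solution. The first two terms of (1.4) are then replaced by $n+LR^2/\varepsilon$.

We now describe some functions to which the theorem applies.

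PROPOSITION 3.4. *The following statements hold on $H$ for continuous convex functions.*

(a) *The maximum of $p$ functions with $L$-Lipschitz gradients is $(p-1,L)$-smooth.*

(b) *The sum of a $(d_1,L_1)$-smooth function and a $(d_2,L_2)$-smooth function is $(d_1+d_2,L_1+L_2)$-smooth.*

(c) *Let $\mathbb R^d$ carry any norm. If $\varphi=\chi\circ c$, where $\chi:\mathbb R^d\to\mathbb R$ is $L_1$-Lipschitz continuous and $c:H\to\mathbb R^d$ has an $L_2$-Lipschitz derivative, then $\varphi$ is $(d,L_1L_2)$-smooth.*

(d) *Suppose that $H$ is covered by nonempty sets $X_1,\dots,X_p$ and that, for some selection $s$ of $\partial\varphi$,*

$$\varphi(y')\le\varphi(y)+\langle s(y),y'-y\rangle+\tfrac L2\|y'-y\|^2$$

*whenever $y$ and $y'$ lie in the same $X_i$. Then $\varphi$ is $(p-1,9L)$-smooth.*

*Proof.* (a) Let $\varphi=\max_if_i$, and let $V_x$ be spanned by the vectors $\nabla f_i(x)-\nabla f_1(x)$. For $u\in V_x^\perp$ and every $i$,

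$$f_i(x\pm u)\le\varphi(x)\pm\langle\nabla f_1(x),u\rangle+\tfrac L2\|u\|^2.$$

Maximize over $i$ and add the two inequalities.

(b) Take the sum of the two subspaces.

(c) Take $V_x=(\ker c'(x))^\perp$. For $u\in\ker c'(x)$, we have $\|c(x\pm u)-c(x)\|\le L_2\|u\|^2/2$, and (1.2) follows.

(d) Fix $x$. For $y,y'\in X_i$, the hypothesis and the subgradient inequality give

$$\varphi(y')\le\varphi(x)+\langle s(y),y'-x\rangle+\tfrac L2\|y'-y\|^2.$$

If $\operatorname{dist}(x,X_i)>0$, choose $y\in X_i$ with $\|y-x\|\le2\operatorname{dist}(x,X_i)$ and put $g_i=s(y)$. Then $\|y'-y\|\le3\|y'-x\|$. Otherwise, let $y$ tend to $x$ along a sequence in $X_i$, and let $g_i$ be a weak limit point of $s(y)$. It exists because $\partial\varphi$ is locally bounded. In both cases,

$$\varphi(y')\le\varphi(x)+\langle g_i,y'-x\rangle+\tfrac{9L}2\|y'-x\|^2\quad\text{for all }y'\in X_i.$$

We conclude as in (a), with $V_x$ spanned by the vectors $g_i-g_1$. □

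Statement (d) covers piecewise smoothness of the kind considered in [13, 24], here required on all of $H$. By (a) and (b), if $f,g_1,\dots,g_d$ are convex with Lipschitz gradients and $\nu>0$, then the exact penalty $f+\nu\sum_i\max\{0,g_i\}$ satisfies Definition 1.1 with the same $d$, although it may have $2^d$ pieces.

The next result removes the need to know the smoothness constants.

THEOREM 3.5. *In Cases (I) and (E), there is a method which uses $R$, $M$ and $\varepsilon$, but none of $d$, $L$, $L_F$, $M_F$, with the following property. For every pair $(d,L)$ such that $\varphi$ is $(d,L)$-smooth on $C$, it stops with $l(x)\le\varepsilon$ after $O(N_*\log(2N_*))$ oracle calls, where $N_*$ is the expression inside (1.4).*

*Proof.* For $i=0,1,\dots$ and $j=0,\dots,i$, run the algorithm with $\delta=\varepsilon/15$, $N=2^i$ and $K=2^j$. Abandon a run that needs more than $227N$ steps. Stop at the first completed run with $\hat l\le\varepsilon$. By (3.6), its output has the required accuracy.

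Let $(N_0,K_0)$ be the parameters specified in Theorem 3.3. The powers of two $K\in[K_0,2K_0)$ and $N\in[2N_0,4N_0)$ also satisfy (3.1). So the method stops with $2^i<4N_0$. The runs with a given $i$ use $O((i+1)2^i)$ calls, and the estimate follows by summation. □

Under a growth condition, the cost becomes polylogarithmic in the accuracy. We denote by $X^*$ the solution set of (P).

THEOREM 3.6. *Suppose that $\varphi$ is $(d,L)$-smooth on $C$ and that $F$ falls under Case (I), or under Case (E) with $M_F=0$. Assume that one of the following conditions holds for a known $\gamma>0$:*

(a) *$F$ is strongly monotone on $C$ with modulus $\gamma$;*

(b) *$F=0$ and $\varphi(x)-\min_C\varphi\ge\frac\gamma2\operatorname{dist}(x,X^*)^2$ on $C$.*

*Then, for $0<\rho<R$, restarting the algorithm of Theorem 3.3 gives a point within distance $\rho$ of $X^*$ after*

$$O\left(\Big(\bar n+\sqrt{\frac{\bar nL}\gamma}+\frac{L_F}\gamma\Big)\Big\lceil\log_2\frac R\rho\Big\rceil\right),\qquad\bar n=(d+1)\log\Big(2+\frac M{\gamma\rho}\Big),$$

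*oracle calls.*

*Proof.* Suppose that $y\in C$ is within distance $R'>\rho$ of a solution $x^*$. Let $C'$ be the intersection of $C$ with the closed ball of radius $R'$ around $y$. Then $x^*$ also solves the problem posed on $C'$. In Case (I), $F+N_{C'}$ is maximal monotone by the sum theorem quoted above.

Let $l'$ be the gap function on $C'$. We claim that

$$l'(x)\ge\tfrac\gamma4\operatorname{dist}(x,X^*)^2\quad\text{for all }x\in C'.$$

This is immediate under (b). Under (a), take $v=(x+x^*)/2$ and $r\in F(v)$. By convexity of $\varphi$ and strong monotonicity,

$$l'(x)\ge\langle r,v-x^*\rangle+\varphi(v)-\varphi(x^*)\ge\gamma\|v-x^*\|^2,$$

which proves the claim.

Apply Theorem 3.3 on $C'$, starting from $y$, with $\varepsilon=\gamma R'^2/16$. It gives a point within distance $R'/2$ of $X^*$ after $O(\bar n+\sqrt{\bar nL/\gamma}+L_F/\gamma)$ calls. It remains to repeat this $\lceil\log_2(R/\rho)\rceil$ times, beginning with $y=x^0$ and $R'=R$. □

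**4. Optimality of the estimate.** We now show that the terms of (1.4) due to $\varphi$ cannot be improved beyond the logarithmic factor, as long as they are below $M^2R^2/\varepsilon^2$. The example is a maximum of copies, on orthogonal subspaces, of a smoothed function of the type used in [8]. The use of random directions follows [17, 23].

THEOREM 4.1. *Let $H$ be infinite dimensional, let $C$ be the ball of radius $R$ around $0$, and let $F=0$. Given an integer $d\ge0$, $L\ge0$ and $0<\varepsilon\le MR/3$, put*

$$N_0=\frac12\min\left\{\frac{M^2R^2}{9\varepsilon^2},\ \max\Big\{d+1,\sqrt{\frac{(d+1)LR^2}{18\varepsilon}}\Big\}\right\}.$$

*Consider any method, possibly randomized, that makes fewer than $N_0$ calls at points of $C$ and returns $x\in C$. Then there exist a function $\varphi$ and an oracle for it such that $l(x)>\varepsilon$ with probability at least $1/2$. This function is the maximum of at most $d+1$ convex $M$-Lipschitz functions with $L$-Lipschitz gradients. In particular, it is $(d,L)$-smooth.*

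*Proof.* 1. *The functions.* Let $U=M^2R^2/(9\varepsilon^2)\ge1$ and

$$p=\min\{d+1,\lfloor U\rfloor\},\qquad q=\max\Big\{1,\Big\lfloor\min\Big\{\frac Up,\sqrt{\frac{LR^2}{18p\varepsilon}}\Big\}\Big\rfloor\Big\}.$$

Considering separately the cases $p=\lfloor U\rfloor$ and $p=d+1$, we see that $N_0\le pq\le U$. Put

$$M_0=\frac{3\varepsilon\sqrt{pq}}R\le M,\qquad\kappa=\frac R{3q\sqrt{pq}}.$$

For an orthonormal family $(v_{ij})_{i\le p,\,j\le q}$, let $a_{ij}(x)=\langle v_{ij},x\rangle-j\kappa$, and define

$$f_i(x)=M_0\max_\pi\Big\{\sum_{j=1}^q\pi_ja_{ij}(x)-\frac\kappa4\|\pi\|^2\Big\},\qquad\varphi=\max_{i\le p}f_i,$$

where $\pi$ runs over the unit simplex of $\mathbb R^q$.

The maximizer $\pi$ is the projection of $(2a_{ij}(x)/\kappa)_j$ onto the simplex, and $\nabla f_i(x)=M_0\sum_j\pi_jv_{ij}$. Thus $f_i$ is convex and $M$-Lipschitz continuous. If $q=1$, it is affine. If $q\ge2$, its gradient has Lipschitz constant

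$$2M_0/\kappa=18\varepsilon pq^2/R^2\le L.$$

The oracle returns $\varphi(x)$ and $\nabla f_i(x)$ for the least $i$ with $f_i(x)=\varphi(x)$.

2. *Locality.* By the optimality conditions, $\pi_j>0$ implies $a_{ij}(x)>a_{ij'}(x)-\kappa/2$ for every $j'$. Let $c\ge0$ be an integer, and suppose that

$$|\langle v_{ij},x\rangle|\le\kappa/4\quad\text{for all }j>c.\tag{4.1}$$

For $j>c+1$, we then have $a_{ij}(x)\le a_{i,c+1}(x)-\kappa/2$, and so $\pi_j=0$. Let $f_i^c$ be defined like $f_i$, with the additional constraints $\pi_j=0$ for $j>c+1$. Under (4.1), $f_i$ and $f_i^c$ have the same value and gradient at $x$.

3. *Random directions.* Draw the family $(v_{ij})$ uniformly in a subspace of dimension $d_0>pq$, and fix the random choices of the method. We may assume that it makes exactly $T=pq-1$ calls.

For a word $\iota=(i_1,\dots,i_T)\in\{1,\dots,p\}^T$, let $c_i(t)$ be the number of occurrences of $i$ among $i_1,\dots,i_{t-1}$. Consider the simulated run in which call $t$ is answered by the value and gradient of $f_i^{c_i(t)}$ with $i=i_t$. (The method is continued arbitrarily within $C$ if these answers are inconsistent.) Denote its queries by $x_1^\iota,\dots,x_T^\iota$ and its output by $x_{T+1}^\iota$.

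The point $x_t^\iota$ depends only on the vectors $v_{ij}$ with $j\le c_i(t)$. Conditionally on them, every other $v_{ij}$ is uniform on the unit sphere of a subspace of dimension at least $d_0-pq$. For such a vector, Chebyshev's inequality gives

$$\Pr\big(|\langle v_{ij},x_t^\iota\rangle|>\kappa/4\big)\le\frac{16R^2}{\kappa^2(d_0-pq)}.$$

The number of quadruples $(\iota,t,i,j)$ does not depend on $d_0$. So we can fix $d_0$, independently of the random choices of the method, such that with probability at least $1/2$,

$$|\langle v_{ij},x_t^\iota\rangle|\le\kappa/4\quad\text{for all }\iota,\ t,\ i\text{ and }j>c_i(t).\tag{4.2}$$

4. *Conclusion.* Suppose that (4.2) holds. By part 2 and induction on $t$, the true run coincides with the simulated run whose word lists the indices selected by the oracle. Since $T<pq$, some $i$ has $c_i(T+1)<q$. The output $x$ then satisfies

$$\varphi(x)\ge M_0\big(a_{iq}(x)-\kappa/4\big)\ge-\tfrac32M_0q\kappa=-\tfrac32\varepsilon.$$

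At the point $v=-R(pq)^{-1/2}\sum_{i,j}v_{ij}\in C$, we have $\varphi(v)\le-M_0R/\sqrt{pq}=-3\varepsilon$. Hence $l(x)\ge3\varepsilon/2$.

Averaging over the random choices of the method, we obtain a fixed family $(v_{ij})$ for which this happens with probability at least $1/2$. □

*Remark.* In Case (E), the two terms of (1.4) due to $F$ are the classical ones. The order $L_FR^2/\varepsilon$ is known to be necessary for deterministic methods [16, 19]. For the order $M_F^2R^2/\varepsilon^2$, suppose that $\varepsilon\le M_FR/6$, and repeat the proof with $q=1$, $p=\lfloor(M_FR/(6\varepsilon))^2\rfloor$, $F=\partial(\max_if_i)$ and $\varphi=0$. Then $2M_0\le M_F$, and every $M_0v_{i1}$ belongs to $F(v)$. So, under (4.2), $l(x)\ge M_0(R/\sqrt p-\kappa/4)>\varepsilon$.

Two points remain unsettled. We do not know whether the logarithm under the square root in (1.4) is necessary. We have also not analyzed the arithmetic cost of the subproblems or the effect of solving them inexactly. For practical purposes, it would be valuable to know whether the factor $\sqrt{d+1}$ can be attained by a bundle method whose subproblems are only quadratic programs.
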